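# The Possible Disparity Curves in Bayesian Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which fairness outcomes are consistent with Bayesian behavior in strategic learning. A learner releases a Gaussian signal of precision $t$ about a linear scoring rule, and two groups with different costs best respond. Under an isotropic Gaussian prior, the score disparity $\mathcal F_s(t)$ is known to be monotone, and the utility disparity $\mathcal F_u(t)$ to turn at most once. We ask which pairs of curves arise when the prior is arbitrary.

When the cost gap is isotropic, we show that every common prior satisfies
$$\frac1{t-s}\int_s^t\mathcal F_u\;\le\;\mathcal F_s(t)-\frac{\mathcal F_s(t)^2}{2k}\qquad(s<t),$$
where $k$ is the score disparity of fully informed agents. This condition is *complete*: on a compact range of precisions, every continuous pair satisfying it is a uniform limit of Bayesian disparity curves. A single feature suffices to give either curve alone an arbitrary shape, but controlling both requires unboundedly many features. Finally, we give the corresponding characterizations for unrestricted costs and for unequal priors.

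## 1 Introduction

Lenders, employers and schools choose how much to disclose about their scoring rules. Applicants act on what is disclosed, and some can afford to act more than others. The level of disclosure therefore affects the gap between groups, and a regulator may hope to tune it.

Avasarala, Wang and Ziani [2] analyze this choice for agents with prior $\mathcal N(\theta_0,\gamma^2\mathbf I)$. They find that the score disparity is monotone in the noise level. The utility disparity has at most one turning point and at most two zeros, which they call points of *Neutrality*. With such curves, a few measurements say a great deal about the best policy.

A learner, however, seldom knows what agents believe. This leads to our question: **which disparity curves can Bayesian agents produce at all?** The answer separates the consequences of Bayesian updating from those of a Gaussian prior. It also tells an auditor what can be tested without eliciting beliefs.

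**Summary of Contributions.**

- In Section 4.1, we prove a **window inequality** linking the two disparities, and show that it describes exactly the uniform closure of the possible pairs of curves. Finite mixtures of Gaussian priors already generate this closure.
- In Section 4.2, we bound the **number of features**. With one feature, either disparity can have any number of Neutrality points. With boundedly many, a non-smooth pair is attainable exactly when it satisfies the pointwise form of the inequality and has constant score disparity or non-decreasing utility disparity.
- In Section 5, we treat **general costs and unequal priors**. With unrestricted costs only the pointwise inequality survives. With unequal priors no restriction survives.

**Related work.** Strategic classification originates with Hardt et al. [11], and the effects of unequal costs were identified in [12, 18]. Agents with incomplete knowledge of the rule appear in [3, 9, 14]. Our model and both metrics are those of [2], which is the closest work. There, the curves are computed for one parametric family of priors. Here we determine their closure over all priors.

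In estimation terms, we characterize the bias and risk of a mismatched posterior mean as functions of the signal-to-noise ratio. Verdú [21] expressed integrated mismatched risk as a relative entropy, and we use a special case of his identity. Chen [5] bounds this risk uniformly in the noise level under moment and tail conditions. Monotonicity results for posterior means hold under ordering or shape assumptions [16, 20]. We know of no earlier description of the attainable curves.

In spirit, our results resemble those of Chen, Min, Belkin and Karbasi [7], who prescribe the ascents and descents of least-squares risk as features are added. We prescribe the values of two curves, as the noise varies, and find the exact obstruction. Testable implications of Bayesian updating, for other kinds of data, are studied in [1, 19].

Our proofs use several familiar devices. The Gaussian shift in Theorem 4.1 is the constant-drift case of the Boué–Dupuis bound [4]. Posteriors that switch between components as the noise varies appear in [17]. Our sparse components come from the detection literature [10, 13]. The risk caused by a rare, distant part of the prior is studied in [6, 15].

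## 2 Model and preliminaries

A learner scores features $x\in\mathbb R^d$ by $\theta_*^\top x$, with $\theta_*\ne0$ fixed. Each agent sees $S=\theta_*+\sigma Z$, where $Z\sim\mathcal N(0,\mathbf I)$. We measure transparency by the precision $t=\sigma^{-2}$.

**Principal-Agent interaction.** Agents hold a prior $\pi$, which may be any probability measure on $\mathbb R^d$. It is common to both groups until Section 5.2. An agent in group $g\in\{1,2\}$ computes the posterior mean $\hat\theta$ and chooses $\Delta x_g$ to maximize $\hat\theta^\top\Delta x-\frac12\Delta x^\top A_g\Delta x$.

**Fairness metrics.** With expectations over $Z$, the *score disparity* and *utility disparity* are
$$\mathcal F_s=\mathbb E[\theta_*^\top\Delta x_1-\theta_*^\top\Delta x_2],\qquad \mathcal F_u=\mathcal F_s-\tfrac12\mathbb E[\Delta x_1^\top A_1\Delta x_1-\Delta x_2^\top A_2\Delta x_2].$$
As in [2], a positive, zero or negative disparity is called *Exploitation*, *Neutrality* or *Burden*, respectively.

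**Cost disparities.** Group 1 is advantaged: $0\prec A_1\prec A_2$. Let
$$\Omega=A_1^{-1}-A_2^{-1}\succ0,\qquad k=\theta_*^\top\Omega\theta_*.$$
Agents who know $\theta_*$ have $\mathcal F_s=k$ and $\mathcal F_u=k/2$. Every $\Omega\succ0$ occurs, for example with $A_2=2A_1=\Omega^{-1}$.

An *instance* is a tuple $(d,\theta_*,A_1,A_2,\pi)$. It is *isotropic* if $\Omega$ is a multiple of $\mathbf I$, as happens when both cost matrices are.

Throughout, we fix $k>0$ and an interval $I=[t_0,t_1]$ with $0<t_0<t_1<\infty$.

**Definition 2.1.** A pair $(f_s,f_u)$ of continuous functions on $I$ is *attainable* in a class of instances if it is a uniform limit on $I$ of pairs $(\mathcal F_s,\mathcal F_u)$ from instances in that class with $\theta_*^\top\Omega\theta_*=k$.

Thus a pair is attainable when no measurement of limited accuracy can rule out the class.

## 3 Preliminaries: Disparities as Bias and Risk

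We first express both disparities through the agents' estimation error. Proofs are in Appendix A. Write
$$v_t=\hat\theta-\theta_*,\qquad m(t)=\mathbb Ev_t,\qquad R(t)=\mathbb E|v_t|^2.$$
Define the *normalized curves*
$$b=\mathcal F_s/k-1,\qquad r=1-2\mathcal F_u/k.$$
We normalize a target pair $(f_s,f_u)$ in the same way.

**Lemma 3.1.** *We have $kb=\theta_*^\top\Omega m$ and $kr=\mathbb E[v_t^\top\Omega v_t]$. Consequently $b^2\le r$, that is,*
$$\mathcal F_u\le\mathcal F_s-\mathcal F_s^2/(2k).\tag{1}$$
*In an isotropic instance, $b=\theta_*^\top m/|\theta_*|^2$ and $r=R/|\theta_*|^2$.*

Let $\mu$ be the law of $\theta-\theta_*$ under $\pi$, which we call the *translated prior*. Put $B_t=\sqrt t\,Z$ and
$$L_t(y)=\log\int e^{x^\top y-t|x|^2/2}\,\mu(dx).$$
The function $L_t$ is convex. The error is $v_t=\nabla L_t(B_t)$, and the posterior covariance is $C_t=\nabla^2L_t(B_t)$.

**Lemma 3.2.** *Let $t$ range over a compact subset of $(0,\infty)$.*

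1. *If $\mu(|x|\le K)\ge\frac12$, the $p$-th absolute posterior moment given $B_t=y$ is at most $C(1+|y|)^p$. Here $C$ depends only on $p$, $K$ and the range of $t$.*
2. *The functions $m$ and $R$ are smooth. Their derivatives are bounded in terms of $d$, the range of $t$, and the constants in part 1. They converge uniformly under weak convergence of $\mu$.*
3. *The following identities hold:*
$$\frac d{dt}\mathbb EL_t(B_t)=-\frac{R(t)}2,\qquad m'(t)=-\mathbb E[C_tv_t],\qquad \mathbb E\operatorname{Tr}C_t=\frac{\mathbb E[B_t^\top v_t]}t.\tag{2}$$

The first identity in (2) is Verdú's [21] for a deterministic parameter.

## 4 Fairness under an Arbitrary Common Prior

All instances in this section are isotropic. Proofs are in Appendix B.

### 4.1 Any number of features

Inequality (1) does not use Bayes' rule. Our first result does: it connects different levels of transparency.

**Theorem 4.1 (Window inequality).** *For every prior and all $0<s<t$,*
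$$\frac1{t-s}\int_s^t\mathcal F_u(u)\,du\;\le\;\mathcal F_s(t)-\frac{\mathcal F_s(t)^2}{2k}.\tag{3}$$
*The inequality is strict unless the prior is a point mass.*

In normalized form, (3) reads
$$(t-s)\,b(t)^2\le\int_s^tr(u)\,du.\tag{4}$$
Letting $s\uparrow t$ recovers (1). For longer windows, a score disparity far from $k$ requires the advantaged group to have lost part of its utility edge at the less transparent policies.

**Corollary 4.2.** *If the prior is not a point mass and $\mathcal F_s(t)\le0$, then $\int_s^t\mathcal F_u<0$ for every $s\in(0,t)$.*

So Neutrality in scores forces Burden in utilities, on average, over every window of noisier signals ending at that point. Our main result is the converse of Theorem 4.1.

**Theorem 4.3 (Characterization).** *A continuous pair $(f_s,f_u)$ is attainable by isotropic instances if and only if it satisfies (3) for all $s<t$ in $I$. The priors can be taken finitely supported, or to be finite mixtures of Gaussians $\mathcal N(\theta_i,\gamma^2\mathbf I)$.*

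The prior we construct is a mixture of competing theories about the rule. Each theory assigns a definite weight to the one feature that matters. It also holds that a few of the many irrelevant features are rewarded.

The evidence against this second belief grows exponentially in $t$, so each theory is abandoned at a level of transparency that we can choose. The difficulty is to stop a theory from being adopted too early. Inequality (4) is exactly the condition under which this can be done.

### 4.2 A bounded number of features

**How many points of Neutrality can occur?** The construction above is high-dimensional. For a single metric, one feature is enough.

**Theorem 4.4.** *Consider instances with $d=1$ and $\theta_*^\top\Omega\theta_*=k$.*

1. *For every continuous $f_u\le k/2$, the pair $(k,f_u)$ is attainable.*
2. *Every continuous $f_s$ is a uniform limit on $I$ of score disparities.*

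*In both cases the prior can give the true rule probability arbitrarily close to one.*

The bound $f_u\le k/2$ is necessary by (1). In particular, either disparity can follow any prescribed pattern of Exploitation and Burden at finitely many noise levels. The counts of at most one and at most two Neutrality points in [2] therefore have no analogue for general priors.

**Can both curves be controlled with few features?** In general they cannot.

**Theorem 4.5.** *Suppose $(f_s,f_u)$ is attainable by isotropic instances with at most $d$ features, for some fixed $d$. Then at least one of the following holds:*

1. *$f_s$ and $f_u$ are infinitely differentiable on $(t_0,t_1)$;*
2. *$f_s$ is constant;*
3. *$f_u$ is non-decreasing in $t$.*

*Conversely, every continuous pair that satisfies (1) and either condition 2 or condition 3 is attainable with two features.*

For example, take $b$ with a corner and $r$ non-monotone, with $\min r\ge\max b^2$. This pair is attainable by Theorem 4.3, but only as $d\to\infty$.

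## 5 Fairness under General Costs and Unequal Priors

We now relax isotropy and the common prior in turn. Proofs are in Appendix C.

### 5.1 General costs

**Theorem 5.1.** *Let $\kappa\ge1$.*

1. *If $\Omega$ has condition number at most $\kappa$, then $(t-s)b(t)^2\le\kappa\int_s^tr$ for all $s<t$.*
2. *Among such instances in which $\theta_*$ is an eigenvector of $\Omega$, a continuous pair is attainable if and only if*
$$(t-s)\,b(t)^2\le\int_s^t\big[b^2+\kappa(r-b^2)\big]\qquad\text{for all }s<t\text{ in }I.\tag{5}$$
3. *Among all instances, a continuous pair is attainable if and only if it satisfies (1).*

The link between transparency levels weakens as $\kappa$ grows. Agents can then make large errors on features where the groups have nearly equal costs, and these errors barely affect $\mathcal F_u$.

### 5.2 Unequal priors

**Theorem 5.2.** *If the groups may hold different priors, every pair of continuous functions is attainable, even when $A_1$ and $A_2$ are multiples of $\mathbf I$.*

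For Bayesian groups with such costs, a violation of (3) therefore proves that their priors differ. Without a common prior, the two curves cannot refute Bayesian behavior.

## 6 Conclusion and Limitations

We have determined what Bayesian updating alone implies about disparity curves.

- With a common prior and an isotropic cost gap, the window inequality is the only restriction that survives approximation.
- Monotonicity and the small number of Neutrality points depend on the form of the prior, even with one feature.
- The window inequality weakens with anisotropic costs and disappears with unequal priors.

**Limitations and Future Work.** Our characterizations concern uniform limits on a compact range of precisions, and do not identify the curves that are realized exactly. The constructions choose the scale of $\theta_*$ and of the costs, keeping $k$ fixed. Their priors are not meant as models of typical beliefs. It remains open which curves arise from log-concave priors, and how many features a given accuracy requires.

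## A Proofs for the preliminaries

**Proof of Lemma 3.1.** The best response is $\Delta x_g=A_g^{-1}\hat\theta$. It gains $\theta_*^\top A_g^{-1}(\theta_*+v_t)$ in score and $\frac12(\theta_*^\top A_g^{-1}\theta_*-v_t^\top A_g^{-1}v_t)$ in utility. Subtracting across groups gives the formulas. By Cauchy–Schwarz and Jensen, $(kb)^2\le k\,m^\top\Omega m\le k^2r$. ∎

**Proof of Lemma 3.2.** The posterior is proportional to $e^{-t|x-y/t|^2/2}\mu(dx)$. This measure has total mass at least $\frac12e^{-t(K+|y|/t)^2/2}$. Hence, for $a\ge0$, the posterior probability of $\{|x-y/t|>K+|y|/t+a\}$ is at most $2e^{-ta^2/2}$. This proves part 1.

Every derivative of $L$ in $(t,y)$ is a polynomial in posterior moments, so it grows at most polynomially in $y$. We may therefore differentiate $m=\mathbb E\nabla L_t(\sqrt tZ)$ and $R$ under the expectation, with the stated bounds.

A weakly convergent sequence of priors admits a common $K$. Along it, $\nabla L_t(y)$ converges pointwise, being a ratio of integrals of bounded continuous functions. Dominated convergence and the derivative bounds complete part 2.

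Since $(\partial_t+\frac12\Delta)e^L=0$, we have
$$(\partial_t+\tfrac12\Delta)L=-\tfrac12|\nabla L|^2,\qquad(\partial_t+\tfrac12\Delta)\nabla L=-\nabla^2L\,\nabla L.$$
The first two identities in (2) follow from $\frac d{dt}\mathbb Ef(t,B_t)=\mathbb E(\partial_t+\frac12\Delta)f(t,B_t)$. The third is Gaussian integration by parts [8]. ∎

## B Proofs for the fairness analysis

### B.1 Proofs for Section 4.1

**Proof of Theorem 4.1.** Let $h=t-s$, and let $W\sim\mathcal N(0,h\mathbf I)$ be independent of $Z$. For any $a\in\mathbb R^d$, a Gaussian shift gives
$$e^{L_s(y)}=\mathbb Ee^{L_t(y+W)}=\mathbb E\exp\big(L_t(y+W+ha)-a^\top W-h|a|^2/2\big).$$
Apply Jensen's inequality, and then convexity of $L_t$:
$$L_s(y)\ge\mathbb EL_t(y+W)+h\,a^\top\mathbb E\nabla L_t(y+W)-h|a|^2/2.$$
Take $a=m(t)$ and average over $y=B_s$. Since $B_s+W$ has the law of $B_t$, (2) yields
$$(t-s)|m(t)|^2\le\int_s^tR.\tag{6}$$
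By Lemma 3.1, this implies (4).

The Jensen step is strict unless $L_t$ is affine. In that case the posterior covariance vanishes, so $\mu$ is a point mass. Corollary 4.2 follows at once. ∎

Note that (6) does not involve the costs. For the converse we need two lemmas. For $v\in\mathbb R^d$ with first coordinate $v^{(1)}$, write
$$Q_n(v)=\big(v^{(1)}/\sqrt n,\ (v^{(1)})^2/n,\ |v|^2/n\big).$$

**Lemma B.1.** *Let $b,c,V$ be continuous on $I$ with $V\ge0$, and let $\lambda>0$. Put $r=b^2+c^2+V$ and*
$$r_\tau(t)=b(\tau)^2+c(\tau)^2+V(\tau)e^{\lambda(t-\tau)},\qquad D(\tau,t)=\int_\tau^t(r_\tau-r).$$
*Suppose $D(\tau,t)>0$ for all $\tau\ne t$ in $I$. Then for every $\varepsilon>0$ and all large $n$, some finitely supported translated prior satisfies*
$$\sup_{t\in I}\big|\mathbb EQ_n(v_t)-(b(t),b(t)^2,r(t))\big|\le\varepsilon.\tag{7}$$
*If $V\equiv0$, two features suffice.*

**Proof.** *Step 1: choosing the components.* Put $T(t)=(b(t),b(t)^2,r(t))$ and $T_\tau(t)=(b(\tau),b(\tau)^2,r_\tau(t))$. These agree when $\tau=t$, and $D$ vanishes only there. By compactness there is $\delta>0$ such that
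$$D(\tau,t)\le2\delta\quad\Longrightarrow\quad|T_\tau(t)-T(t)|\le\varepsilon/2.\tag{8}$$
Choose $\tau_1,\dots,\tau_J\in I$ with $\min_jD(\tau_j,t)\le\delta$ for all $t\in I$.

Let $G$ be an antiderivative of $r$, and set $G_j=G+D(\tau_j,\cdot)$. Since $G_j'=r_{\tau_j}$, there is a constant $\alpha_j$ with
$$G_j(t)=\alpha_j+(b_j^2+c_j^2)t+\gamma_j(e^{\lambda t}-1).$$
Here $b_j=b(\tau_j)$, $c_j=c(\tau_j)$ and $\gamma_j=V(\tau_j)e^{-\lambda\tau_j}/\lambda$.

Let $N_j=\lceil\gamma_jn^3\rceil$ and $d=2+\max_jN_j$. Define a product measure $\mu_j$ on $\mathbb R^d$ as follows:

- the first two coordinates equal $\sqrt n\,b_j+jn^{1/3}$ and $\sqrt n\,c_j$;
- each of the next $N_j$ coordinates equals $\sqrt\lambda$ with probability $p=1/n$, and is $0$ otherwise;
- the remaining coordinates are $0$.

*Step 2: one component.* All estimates below are uniform over $t\in I$. For a sparse coordinate $i$, let $X=\exp(\sqrt\lambda B_t^{(i)}-\lambda t/2)$. Then $\mathbb EX=1$, $\mathbb EX^2=e^{\lambda t}$, and each moment of $X$ is bounded. This coordinate's contribution to $L_t(B_t)$ and its posterior mean are
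$$\ell=\log(1+p(X-1)),\qquad w=\frac{\sqrt\lambda\,pX}{1+p(X-1)}.$$
For $u\ge-\frac12$ we have
$$|\log(1+u)-u+u^2/2|\le|u|^3,\quad|\log(1+u)|\le2|u|,\quad|(1+u)^{-2}-1|\le6|u|.$$
Applying these with $u=p(X-1)$ gives
$$\mathbb E\ell=-\tfrac12p^2(e^{\lambda t}-1)+O(p^3),\qquad\mathbb E\ell^2=O(p^2),$$
$$\mathbb Ew^2=\lambda p^2e^{\lambda t}+O(p^3),\qquad\mathbb Ew^4=O(p^4).$$

Let $L^j$ and $v^j$ be the values of $L_t(B_t)$ and $v_t$ under the prior $\mu_j$, and put $H_j=L^j-n\alpha_j/2$. The deterministic part $x\in\mathbb R^2$ contributes $x^\top(B_t^{(1)},B_t^{(2)})-t|x|^2/2$ to $L^j$. Summing over the independent coordinates, we see that $L^j$ and $|v^j|^2$ have variance $O(n)$, and that
$$-2H_j/n\to G_j(t),\qquad Q_n(v^j)\to T_{\tau_j}(t)\qquad\text{in }L^2.\tag{9}$$

*Step 3: the mixture.* Take $\mu\propto\sum_je^{-n\alpha_j/2}\mu_j$. Then
$$v_t=\sum_je^{H_j}v^j\Big/\sum_je^{H_j}.$$
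For $i\ne j$ and large $n$, the first coordinates of $\mu_i$ and $\mu_j$ differ by at least $n^{1/3}$. Given the other coordinates of $B_t$, the difference $H_i-H_j$ is therefore Gaussian with standard deviation at least $\sqrt{t_0}\,n^{1/3}$. Hence
$$\mathbb P(|H_i-H_j|\le n^{1/4})=O(n^{-1/12}).$$

Let $j_*$ maximize $H_j$. With probability $1-o(1)$, component $j_*$ has posterior weight at least $1-Je^{-n^{1/4}}$. By (9), with probability $1-o(1)$ we also have $G_{j_*}(t)\le\min_jG_j(t)+\delta$, which gives $D(\tau_{j_*},t)\le2\delta$.

By (8) and (9), $|Q_n(v_t)-T(t)|\le3\varepsilon/4$ with probability $1-o(1)$. Finally, $|v_t|\le\max_j|v^j|$, so $Q_n(v_t)$ is bounded in $L^2$. Taking expectations proves (7). ∎

**Lemma B.2.** *If continuous functions $b,r$ satisfy (4) on $I$, then for every $\varepsilon>0$ and all large $n$, some finitely supported translated prior satisfies (7).*

**Proof.** By (4) and continuity, $r\ge b^2$. Fix a small $\eta>0$ and replace $r$ by a smooth function between $r+\eta$ and $r+2\eta$. It suffices to treat this new function.

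Let $M$ be its Lipschitz constant. Take $c=0$, $V=r-b^2\ge\eta$ and $\lambda>M/\eta$. We check the hypothesis of Lemma B.1.

For $u>\tau$,
$$r_\tau(u)-r(u)=V(\tau)(e^{\lambda(u-\tau)}-1)-(r(u)-r(\tau))\ge(\eta\lambda-M)(u-\tau)>0.$$
So $D(\tau,t)>0$ for $t>\tau$.

For $t=\tau-h$ with $h>0$, let $A$ be the average of $r-b(\tau)^2$ over $[t,\tau]$. Inequality (4) for the original $r$ gives $A\ge\eta$. The Lipschitz bound gives $A\ge V(\tau)-Mh/2$. Therefore
$$A(1+\lambda h/2)\ge V(\tau)+(\eta\lambda-M)h/2>V(\tau).$$
Since $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$, we conclude that
$$D(\tau,t)=hA-V(\tau)\frac{1-e^{-\lambda h}}\lambda\ge h\Big(A-\frac{V(\tau)}{1+\lambda h/2}\Big)>0.\qquad∎$$

**Proof of Theorem 4.3.** Inequality (3) passes to uniform limits, which proves necessity. For sufficiency, apply Lemma B.2 and take $\theta_*=\sqrt n\,e_1$ and $\Omega=(k/n)\mathbf I$. By Lemma 3.1, the normalized curves of this instance are the first and third entries of $\mathbb EQ_n(v_t)$.

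To obtain a Gaussian mixture, convolve the prior with $\mathcal N(0,\gamma^2\mathbf I)$ for small $\gamma$ and apply Lemma 3.2(2). ∎

### B.2 Proofs for Section 4.2

Let $\varphi$ be the standard normal density. The next lemma shows that the curves of a spike-and-slab prior trace the shape of its slab.

**Lemma B.3.** *Let $g:\mathbb R\to(0,\infty)$ be bounded and integrable, with $\log g$ Lipschitz. Let $\mu_a\propto\delta_0+\varphi(a)g(x/a)\,dx$. As $a\to\infty$, uniformly for $\sigma^{-2}\in I$,*
$$\frac m{a^2\varphi(a)}\to\int_{-\sigma}^\sigma xg(x)\,dx,\qquad\frac R{a\varphi(a)}\to\sigma^3\big(g(\sigma)+g(-\sigma)\big).$$

**Proof.** Given $Z=z$, put $u=\varphi(a)/\varphi(z)$ and
$$h(z)=\int\varphi(z-x/\sigma)g(x/a)\,dx=\sigma\,\mathbb Eg\big(\sigma(z+\xi)/a\big),\qquad\xi\sim\mathcal N(0,1).$$
The function $h$ is bounded. Since $\log g$ is Lipschitz, uniformly in $z$ we have $h'/h=O(1/a)$ and $h(z)=\sigma g(\sigma z/a)(1+O(1/a))$.

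The posterior odds of the slab are $uh$, and the posterior mean given the slab is $\sigma(z+h'/h)$. Thus
$$v_t=\sigma\big(z+O(1/a)\big)\frac{uh}{1+uh}.$$

*Bias.* Substituting $z=ax$ gives
$$\frac m{a^2\varphi(a)}=\int\sigma\big(x+O(a^{-2})\big)\frac h{1+uh}\,dx,\qquad u=e^{a^2(x^2-1)/2}.$$
For $a\ge1$, the integrand is dominated by $C(1+|x|)\min(1,e^{-(x^2-1)/2})$. It tends to $\sigma^2xg(\sigma x)$ for $|x|<1$ and to $0$ for $|x|>1$. This proves the first limit.

*Risk.* The region $|z|\le1$ contributes $O(\varphi(a)^2)$ to $R$. On $z>1$ we change variables to $u$, with $du=uz\,dz$. The contribution of this region to $R/(a\varphi(a))$ is
$$\int_{\varphi(a)/\varphi(1)}^\infty\sigma^2\,\frac{(z+O(1/a))^2}{az}\Big(\frac h{1+uh}\Big)^2du,\qquad\frac za=\sqrt{1+\frac{2\log u}{a^2}}.$$
The integrand is dominated by $C(1+\log_+u)\min(1,u^{-2})$. With $h_0=\sigma g(\sigma)$, the integral therefore tends to
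$$\sigma^2\int_0^\infty\frac{h_0^2}{(1+uh_0)^2}\,du=\sigma^3g(\sigma).$$
The region $z<-1$ gives $\sigma^3g(-\sigma)$ in the same way.

Both arguments apply along any convergent sequence of values of $\sigma$, and the limits are continuous. The convergence is therefore uniform. ∎

**Proof of Theorem 4.4.** In both parts we use $\mu_a$ and set $\Omega=k/\theta_*^2$. Note that $\mu_a(\{0\})\to1$.

For part 1, by approximation we may assume that $r$ is smooth and positive. Choose an even $g$ with exponential tails such that $2\sigma^3g(\sigma)=r(\sigma^{-2})$ for $\sigma^{-2}\in I$. Take $\theta_*=\sqrt{a\varphi(a)}$. Then $m=0$ by symmetry, and $R/\theta_*^2\to r$.

For part 2, we may assume that $b$ is smooth. Extend $\sigma\mapsto b(\sigma^{-2})$ to a smooth function $\psi$ on $\mathbb R$ with compact support in $(0,\infty)$. Take $g(x)=Me^{-|x|}+\psi'(x)/x$, with $M$ large enough that $g>0$. Then $\int_{-\sigma}^\sigma xg=\psi(\sigma)$. With $\theta_*=a^2\varphi(a)$, we get $m/\theta_*\to b$. ∎

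**Proof of Theorem 4.5.** Consider a sequence of instances whose normalized curves converge to $(b,r)$. Let $\rho_n$ be the norm of the $n$-th rule, so that $R_n=O(\rho_n^2)$ on $I$. Passing to a subsequence, assume $\rho_n\to\rho\in[0,\infty]$. We omit the index $n$ from $L_t$ and $C_t$.

*Case $\rho=\infty$.* Convexity of $L_t$ gives
$$0\le\mathbb EL_t(B_t)-L_t(0)\le\mathbb E[B_t^\top v_t]\le\sqrt{t\,d\,R_n(t)}=O(\rho_n).$$
The map $t\mapsto L_t(0)$ is convex. By (2), $\rho_n^{-2}\int_{t_0}^tR_n$ is therefore within $O(1/\rho_n)$ of a concave function. Its limit $\int_{t_0}^tr$ is concave. So $r$ is non-increasing, and condition 3 holds.

*Uniform bounds when $\rho<\infty$.* Let $\nu_n$ be the probability measure proportional to $e^{-t_0|x|^2/2}\mu_n(dx)$, and put $\Lambda(y)=\log\int e^{x^\top y}d\nu_n$. Then $\Lambda(0)=0$ and $\nabla\Lambda=\nabla L_{t_0}$. By Jensen's inequality and convexity of $\Lambda$,
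$$\int(x^\top y)_+\,d\nu_n\le\int\log(1+e^{x^\top y})\,d\nu_n\le\log(1+e^{\Lambda(y)})\le\log2+|y|\,|\nabla\Lambda(y)|.$$
Averaging over $y=B_{t_0}$ gives
$$\sqrt{\frac{t_0}{2\pi}}\int|x|\,d\nu_n\le\log2+\sqrt{t_0\,d\,R_n(t_0)}=O(1).$$
So $\nu_n(|x|\le K)\ge\frac12$ for a common $K$.

The posterior under $\mu_n$ at $(t,y)$ equals the posterior under $\nu_n$ at $(t-t_0,y)$. The moment and derivative bounds of Lemma 3.2 thus hold uniformly in $n$ on compact subsets of $(t_0,t_1]$.

*Case $0<\rho<\infty$.* Each derivative of the normalized curves is locally bounded, uniformly in $n$. By the Arzelà–Ascoli theorem, condition 1 holds.

*Case $\rho=0$.* By (2), $\mathbb E\operatorname{Tr}C_t\le\sqrt{dR_n/t}\to0$. The variable $\operatorname{Tr}C_t$ is bounded in $L^3$, so it tends to $0$ in $L^2$, locally uniformly in $t>t_0$. Using (2) again,
$$|m_n'(t)|\le\|\operatorname{Tr}C_t\|_{L^2}\sqrt{R_n(t)}=o(\rho_n).$$
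Hence $b$ is constant, and condition 2 holds.

*The converse.* Suppose first that $b$ is constant and $r\ge b^2$. Choose $\mu_a$ to approximate the target $r-b^2$ as in Theorem 4.4(1), and put $\rho=\sqrt{a\varphi(a)}$. Take the translated prior $\delta_{b\rho}\otimes\mu_a$, with $\theta_*=\rho e_1$ and $\Omega=(k/\rho^2)\mathbf I$. Its normalized curves approximate $(b,r)$.

Suppose next that $r\ge b^2$ is non-increasing. After adding $\eta(t_1-t)$ for small $\eta>0$, we may assume that it is strictly decreasing. Apply Lemma B.1 with $V=0$ and $c=\sqrt{r-b^2}$. Its hypothesis holds because $D(\tau,t)=\int_\tau^t(r(\tau)-r(u))\,du>0$ for $t\ne\tau$. We conclude as in Theorem 4.3. ∎

## C Proofs for General Costs and Unequal Priors

**Proof of Theorem 5.1.** *Part 1.* Lemma 3.1 gives $kb^2\le\lambda_{\max}(\Omega)|m|^2$ and $\lambda_{\min}(\Omega)R\le kr$. Combine these with (6).

*Part 2.* Rotate so that $\theta_*=\rho e_1$, and let $q=\mathbb E(v_t^{(1)})^2/\rho^2\ge b^2$. The eigenvalue of $\Omega$ on $e_1$ is $k/\rho^2$, and the others are at least $k/(\kappa\rho^2)$. Therefore
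$$R/\rho^2\le q+\kappa(r-q)\le b^2+\kappa(r-b^2).$$
Since $b^2\le|m|^2/\rho^2$, inequality (6) gives (5).

Conversely, if (5) holds, apply Lemma B.2 to the pair $(b,\ b^2+\kappa(r-b^2))$. Take $\theta_*=\sqrt n\,e_1$ and $\Omega=(k/n)\operatorname{diag}(1,\kappa^{-1},\dots,\kappa^{-1})$. By (7) and Lemma 3.1, the normalized curves are within $\varepsilon$ of $b$ and $r$.

*Part 3.* Necessity is Lemma 3.1. If $b^2\le r$ and $\eta>0$, then $(b,r+\eta)$ satisfies (5) whenever $\kappa\ge\max(1,\max_Ib^2/\eta)$. Apply part 2 and let $\eta\to0$. ∎

**Proof of Theorem 5.2.** Take $\theta_*=\sqrt n\,e_1$ and $A_2=2A_1=(n/k)\mathbf I$. For the error $v_t$ of group $g$, put $b_g=\mathbb Ev_t^{(1)}/\sqrt n$ and $r_g=\mathbb E|v_t|^2/n$. The computation in Lemma 3.1 shows that the normalized disparities are $2b_1-b_2$ and $2r_1-r_2$.

Given a continuous target $(b,r)$, assign group 1 the target $(b/2,M)$ and group 2 the target $(0,2M-r)$. For a large constant $M$, both satisfy (4). Lemma B.2 approximates both with a common $n$. Padding the lower-dimensional translated prior with zero coordinates completes the construction. ∎
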